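# The Optimal Trade-off Between Tracking Error and Allocation Cost for Non-Affine Systems with Contracting Fast Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underactuated vehicles use fast states, such as attitude, as virtual inputs chosen by control allocation. When actuation is non-affine, alternating between settings can cost less than any single setting, at the expense of tracking error. We determine this trade-off for Lipschitz two-time-scale plants with relative degree $d$, compact input set, a contracting fast subsystem of time scale $\epsilon$, and a reference that is strictly feasible on average. Let the error tolerance be $(\kappa\epsilon)^d$, with $\kappa$ large and fixed as $\epsilon\to0$. Without any convexity, the least cost exceeds the global averaged optimum by $O(1/\kappa)$. This order is exact when the allocation Lagrangian is minimized at finitely many trim points, none of which supplies the required force. For two trim points and a unique multiplier, we compute the constant. We also construct a model-free adaptive controller that starts on the reference and uses only exact samples of the slow state and accumulated cost. It matches the best input chosen with full knowledge of the plant, up to a factor arbitrarily close to one in error and an additive $\kappa^{-2}$ in average cost. The controller uses exhaustive search and establishes attainability rather than computational efficiency.

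## I. Introduction

An underactuated vehicle produces some of the forces it needs by moving other degrees of freedom. If these move quickly, they can be treated as virtual inputs, and a control allocator can choose them together with the actuator commands [1], [2]. The allocator normally minimizes a cost subject to producing the required force at every instant.

Cherenson and Panagou [1] combined this idea with the adaptive allocator of [3] for uncertain non-affine systems. They assume a uniformly convex Lagrangian and a rank condition on every estimated model. Their allocator follows a local minimizer of the estimated problem, and their tracking bound has order $\epsilon+\delta_{\max}$, where $\delta_{\max}$ bounds the unmodeled dynamics. Recent work also learns effectiveness models for predictive allocation [4] and ranks attitude trajectories by instantaneous allocation cost [5].

Without convexity, even the global solution of the instantaneous problem can be wasteful. It has long been known that periodic operation can beat steady operation [6]. Averaging theory identifies the limiting optimum of a known two-time-scale plant and constructs inputs that approach it [7]–[10]. An allocator, however, must also meet a tracking tolerance. Alternating slowly violates the tolerance, while alternating quickly wastes effort on moving the fast state. An analogous cost–backlog trade-off is known for queues [11]. On the model-free side, classical extremum seeking optimizes over equilibria [12], and funnel and dither methods address tracking without optimizing an allocation cost [13], [14]. To our knowledge, neither the least allocation cost at a given tolerance nor its attainability by adaptation has been determined.

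We address both questions for Lipschitz plants whose fast subsystem is contracting and whose reference is strictly feasible on average. The tolerance is $(\kappa\epsilon)^d$, and $\epsilon\to0$ before $\kappa\to\infty$. The paper makes three contributions.

1) We prove that the excess over the global averaged optimum is $O(1/\kappa)$. No convexity, rank condition, or trim point supplying the required force is needed (Theorem 1).

2) When the Lagrangian is minimized at finitely many trim points, we show that the excess is either zero or of exact order $1/\kappa$. For two trim points and a unique multiplier, we find its leading constant (Theorem 2).

3) We construct a model-free controller that, with exact measurements and zero initial error, attains the optimal trade-off, including that constant to any prescribed accuracy (Theorem 3). Model uncertainty therefore causes no error floor and no leading-order loss of cost.

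The proofs borrow several ideas. The halving argument in Lemma 1 follows Stromquist and Woodall [15], and related cutting arguments give optimal rates for periodic metrics and homogenization [16], [17]. The balance between transition cost and oscillation amplitude resembles that in [18]. The path follower uses Blackwell's approachability rule [19].

## II. Preliminaries

The *jet* of a function $y$ is $(y,y',\dots,y^{(d-1)})$. If $|y|\le R^d$ and $|y^{(d)}|\le M$ on an interval of length at least $R$, the Landau inequality gives
$$|y^{(i)}|\le C R^{d-i},\qquad 0\le i\le d, \tag{1}$$
where $C$ depends only on $d$ and $M$.

Suppose a jet satisfies $|y^{(i)}|\le aR^{d-i}$ for $i<d$, and let $A\ge1$. Multiplying its Taylor polynomial by a smooth cutoff of width $AR$ gives a path $p$ that joins it to the zero jet, forward or backward in time, with
$$|p|\le CaA^{d-1}R^d,\qquad |p^{(d)}|\le Ca/A. \tag{2}$$

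We use two classical theorems.

**Hobby–Rice theorem [20].** Given $k$ integrable real functions on an interval, one can make at most $k$ cuts and divide the pieces into two groups, each carrying half of every integral.

For $0<\theta<1$, let $\psi_\theta$ be a 1-periodic function whose $d$th derivative equals $1-\theta$ on $(0,\theta)$ and $-\theta$ on $(\theta,1)$. Define
$$K_d(\theta)=\tfrac12(\max\psi_\theta-\min\psi_\theta).$$
In particular, $K_1=\theta(1-\theta)/2$ and $K_2=\theta(1-\theta)/16$.

**Hörmander's inequality [21].** Let $y:\mathbb R\to\mathbb R$ satisfy $|y|\le1$ and $-\theta\Delta\le y^{(d)}\le(1-\theta)\Delta$. Put
$$P=(\Delta K_d(\theta))^{-1/d}. \tag{3}$$
Then $\sup y^{(d-1)}-\inf y^{(d-1)}\le\theta(1-\theta)\Delta P$, which is the value for $\Delta P^d\psi_\theta(s/P)$.

It follows that $y^{(d)}$ can remain at its upper bound for time at most $\theta P$, and at its lower bound for time at most $(1-\theta)P$.

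## III. Problem Formulation

Consider the plant
$$x^{(d)}=\tau(t,\chi,z,u),\qquad \epsilon\dot z=g(t,\chi,z,u), \tag{4}$$
with running cost $J(t,\chi,z,u)$. Here $x\in\mathbb R^n$, the slow state $\chi$ is the jet of $x$, and $z\in\mathcal Z$ is the fast state. Inputs are measurable functions with values in a compact set $\mathcal U$. They include both actuator commands and virtual commands to the fast subsystem. We regard $\epsilon$ as a known property of the plant.

Let $x^r$ be a reference with $d$th derivative $r(t)$. Let $e=x-x^r$ have jet $E$, and suppose $E(0)=0$. We write $f=\tau-r$ and $j=J$, and regard $f,j,g$ as functions of $(t,E,z,u)$. In fast time $s=t/\epsilon$, the scaled error $y=e/\epsilon^d$ satisfies $y^{(d)}=f$. The *frozen plant* at time $t$ is
$$y^{(d)}=f(t,0,z,u),\qquad z'=g(t,0,z,u), \tag{5}$$
with cost $j(t,0,z,u)$.

**Assumption 1.** There is $M\ge1$ such that $f,j,g$ are bounded by $M$ and $M$-Lipschitz for $t\ge0$, $|E|\le1$, $z\in\mathcal Z$, and $u\in\mathcal U$. The set $\mathcal Z$ is compact, has diameter at most $M$, and is forward invariant for (4) and (5).

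**Assumption 2.** Any two solutions of (5) with the same input satisfy
$$|z(s)-\tilde z(s)|\le Me^{-s/M}|z(0)-\tilde z(0)|.$$

**Definition 1 (Averaged allocation).** Let $\mathcal C_t$ be the set of limits of time averages of $(f,j)$ over trajectories of (5) whose lengths tend to infinity. Let $F_t$ be its projection onto the force coordinate. Define
$$\beta_t(v)=\min\{c:(v,c)\in\mathcal C_t\},\qquad J_t^*=\beta_t(0).$$

**Assumption 3.** There is $\gamma\in(0,1]$ such that every $F_t$ contains the ball of radius $\gamma$ about zero.

Theorem 3 shows that $0\in F_t$ is necessary for tracking with vanishing error. Assumption 3 adds only a uniform margin.

**Definition 2 (Cost at a given tolerance).** Let $V_t(\kappa,H)$ be the infimum of $H^{-1}\int_0^Hj$ over trajectories of (5), with arbitrary initial data, that satisfy $|y|<\kappa^d$ on $[0,H]$. Set
$$V_t(\kappa)=\lim_{H\to\infty}V_t(\kappa,H)=\sup_HV_t(\kappa,H).$$

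The equality follows from superadditivity of $HV_t(\kappa,H)$. The strict constraint makes $V_t(\kappa,H)$ upper semicontinuous in $t$, so $V_t(\kappa)$ is measurable.

**Problem 1.** Determine the least cost $\int_0^TJ\,dt$ compatible with $|e|\le(\kappa\epsilon)^d$, and attain it without knowing $\tau$, $g$, or $J$.

The controller observes $E$ and the accumulated cost at multiples of $\epsilon$. It does not measure $z$ or know its dimension.

Unless stated otherwise, constants $C$ depend only on $M,\gamma,n,d,\mathcal U$. Subscripts indicate further dependence. We omit $t$ when discussing one frozen plant.

## IV. Method

The controller learns a finite-memory predictor through short experiments, between which a path follower restores the tracking error. It then uses the predictor to allocate entire input sequences. Its parameters are $\kappa$ and a slack $\eta\in(0,1)$. All durations in this section are in fast time.

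### 1) Reduced System Reformulation

A *trim point* is a pair $(z,u)$ with $g=0$. Instantaneous allocation minimizes $j$ over trim points with $f=0$. We replace the force–cost pairs of trim points by the larger set $\mathcal C$, so $J^*$ is at most the instantaneous optimum.

**Example 1 (Inner attitude loop).** In scaled coordinates, a linear inner loop of the kind used in [1] has the form
$$z'=Az+B\big(k\vartheta+\delta(t,\chi,z,u)\big).$$
Here $A$ is Hurwitz, the command $\vartheta$ is part of $u$, and $\delta$ is an unknown bounded Lipschitz inversion error. Let $A^\top Q+QA=-I$. If the Lipschitz constant of $\delta$ in $z$ is below $1/(2\|QB\|)$, the quadratic form $Q$ proves Assumption 2. A sufficiently large sublevel set is invariant. The slow force may depend non-affinely on attitude, angular rate, and input.

### 2) State Predictor

For each integer $q\ge1$, fix a $1/q$-net of $\mathcal U$ with $N_q$ points. The *alphabet* $\mathcal A_q$ consists of the inputs on $[0,1]$ that take values in this net and are constant on a grid of step $1/(q^2N_q)$. A *word* is a concatenation of these letters.

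The *output* of the interval $[l,l+1]$ consists of
$$\int_l^{l+1}j\,ds,\qquad \int_l^{l+1}\frac{(l+1-s)^i}{i!}f\,ds\quad(0\le i<d). \tag{6}$$
By Taylor's formula, the measurements determine the outputs, and the outputs propagate the jet of $y$. Set
$$q=\lceil\kappa^{4d+1}\rceil,\qquad m=1+\lceil M\ln q\rceil,\qquad H=\lceil\kappa^4\rceil. \tag{7}$$

The predictor is a table indexed by words of length $m$ over $\mathcal A_q$. Each entry stores the output measured during the last letter. The predicted output of an interval is the entry for the latest $m$ letters, including the current one.

### 3) High-Level Controller

Given a path $p$ and a margin $\sigma\in(0,1/2]$, the *follower* uses
$$\xi=\Big(\frac d{ds}+\omega\Big)^{d-1}(y-p)$$
and an integer $k$. Lemma 4 specifies $k$ and $\omega$.

At the start of each block, the follower sets $\nu=\xi/|\xi|$, choosing any unit vector if $\xi=0$. It applies every word of length $k$ over $\mathcal A_k$ once and selects the word with the smallest measured $\nu^\top\int f$. It then repeats that word for $k$ times the total duration of the trials, which completes the block.

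### 4) Control Allocation and Adaptation

Let $N=|\mathcal A_q|^m$. The controller repeats *rounds* consisting of two phases.

*Adaptation.* Apply each of the $N$ words and record its table entry. After each word, use (2) to construct a path to the zero jet, with integer duration $O(m)$ and $|p^{(d)}|\le\gamma/2$. Run the follower along it with $\sigma=1/2$.

*Allocation.* Perform the following steps $N$ times. Apply a fixed word of length $m$ and measure the jet. Then find and apply a word of length between $H/2$ and $2H$ that minimizes predicted average cost, subject to
$$\max_{0\le s\le1}\Big|\sum_{i<d}\hat y^{(i)}(l)\frac{s^i}{i!}\Big|\le(1+\eta/2)\kappa^d\quad\text{at every sample }l, \tag{8a}$$
$$|\hat y^{(i)}|\le m\quad\text{at the final sample, for all }i<d. \tag{8b}$$
Hats denote predictions. We prove below that this finite problem is feasible.

## V. Theoretical Arguments

We first study the frozen plant and then analyze the closed loop. By Assumptions 1 and 2, two frozen trajectories with the same input satisfy
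$$|(f,j)(s)-(\tilde f,\tilde j)(s)|\le Ce^{-s/M}|z(0)-\tilde z(0)|. \tag{9}$$
Thus integrals add under concatenation of inputs, with an error of at most $C$ per piece. The lemmas use Assumptions 1–3, although Lemmas 1 and 2 do not need Assumption 3.

**Lemma 1.** *The set $\mathcal C$ is compact and convex. For every $T>0$:*

*(a) Every integral $\int_0^T(f,j)$ is within $C$ of $T\mathcal C$.*

*(b) For every $c\in\mathcal C$, some input gives $|\int_0^T(f,j)-Tc|\le C$ from every initial state.*

*Proof.* Compactness follows from the definition. For (a), repeat the input periodically, apply (9), and take a limit point of the averages.

For (b), let $c$ belong to the convex hull of $\mathcal C$. Concatenating many copies of finitely many long inputs gives, for large $l$, a trajectory of length $2^lT$ whose average is within $1/T$ of $c$.

Suppose a subset of its time domain consists of at most $n+2$ intervals. Place these end to end and apply the Hobby–Rice theorem to the $n+2$ components of $(1,f,j)$. There are at most $2(n+2)$ resulting pieces, so one group has at most $n+2$ intervals. That group carries half of the length and half of every integral.

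After $l$ halvings, we have at most $n+2$ intervals of total length $T$ with the original average. Concatenating their inputs changes the integral by at most $(n+2)C$. This proves (b). Letting $T\to\infty$ shows that $c\in\mathcal C$, which proves convexity. ∎

**Lemma 2.** *(a) Suppose a curve in $\mathcal Z$ solves the frozen fast equation up to a perturbation whose integral over every interval of length at most one has norm at most $\delta$. Then it stays within $C\delta$ of the frozen solution with the same input and initial state.*

*(b) Every input can be replaced by a word over $\mathcal A_q$ so that each output (6) changes by at most $C/q$.*

*Proof.* Over a window of length $M\ln(2M)$, Assumption 2 halves an initial discrepancy. Gronwall's inequality bounds the new discrepancy by $C\delta$. Summing a geometric series proves (a).

For (b), divide time into slots of length $1/q$ and round the input to the net. In each slot, group equal values together and round their durations to the grid, preserving the total. For any bounded Lipschitz function of time and input, this changes the integral over an interval of length at most one by $O(1/q)$.

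Apply this estimate to $g(z(s),u)$ along the original trajectory. Part (a) shows that the fast state changes by $O(1/q)$. Applying the estimate to the integrands in (6) finishes the proof. ∎

A bounded error in the force integral accumulates under repeated integration. The next lemma lets us remove such errors exactly.

**Lemma 3.** *(a) For each $\delta>0$, there are inputs $u_v$, $|v|\le\gamma/n$, continuous in $v$ in $L^1_{\rm loc}$, such that from every initial state*
$$\Big|\int_0^s(f-v)\Big|\le\delta s+C_\delta\qquad(s\ge0).$$

*(b) Suppose an input on a finite interval gives $|\int f|\le b$. Appending a segment of length $R_b$ produces an input with a periodic fast trajectory on which $f$ has mean zero. The cost integral changes by at most $C_b$.*

*Proof.* Let $\mathbf e_i$ be the coordinate vectors. By Lemma 1(b) and periodic repetition, there are $2n$ inputs satisfying the estimate in (a) for the forces $\pm\gamma\mathbf e_i$, with $\delta/2$ in place of $\delta$. Apply them for fractions
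$$\frac1{2n}\pm\frac{v_i}{2\gamma}$$
of a sufficiently long fixed frame, and repeat the frame. This gives $u_v$.

For (b), take $\delta=\gamma/(2n)$ and append $u_v$ for time $R\ge M\ln(2M)$. The period map is a contraction of $\mathcal Z$, so its fixed point depends continuously on $v$. The force integral over the resulting period is $Rv+w(v)$, where $w$ is continuous and $|w|\le\delta R+b+C$.

For large $R$, the map $v\mapsto-w(v)/R$ preserves the ball $|v|\le\gamma/n$. Brouwer's theorem gives a zero force integral. The cost estimate follows from (9). ∎

**Theorem 1.** *Under Assumptions 1–3, there are constants $C,\kappa_1$ such that, for all $t\ge0$ and $\kappa\ge\kappa_1$,*
$$J_t^*\le V_t(\kappa)\le J_t^*+C/\kappa.$$

*Proof.* If $|y|<\kappa^d$ on $[0,H]$ with $H\ge\kappa$, then (1) bounds the average force by $C\kappa/H$. As $H\to\infty$, every limiting force–cost pair belongs to $\mathcal C$ and has force zero. This proves the lower bound.

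Apply Lemma 1(b) to $(0,J^*)$, followed by Lemma 3(b). For every sufficiently large $\Pi$, this gives a trajectory of period $\Pi$ with zero mean force and average cost at most $J^*+C/\Pi$. Taking the zero-mean periodic primitive of $f$ successively $d$ times gives $|y|\le M\Pi^d$. Choose $\Pi=\kappa/(2M)$. ∎

The next assumption is needed only for the sharpness results.

**Assumption 4.** For the frozen plant under consideration, there are $\lambda\in\mathbb R^n$, a $C^1$ function $\Psi$, and finitely many trim points $(z_a,u_a)$ with distinct states and forces $f_a$, such that:

- Each trim point minimizes $j+\lambda^\top f+\nabla\Psi^\top g$ over $\mathcal Z\times\mathcal U$.
- At every minimizer, $(z,f)=(z_a,f_a)$ for some $a$.
- The convex hull of the $f_a$ contains zero.

For linear $\Psi$, this function is the Lagrangian of the instantaneous allocation problem. A general $\Psi$ is a storage function, as in economic predictive control [22].

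Averaging along trajectories shows that the minimum is at most $J^*$. Mixing the trim points gives the reverse inequality. Hence
$$\mathcal L:=j+\lambda^\top f+\nabla\Psi^\top g-J^*\ge0,$$
and every trajectory satisfies
$$\int\mathcal L=\int(j-J^*)+\lambda^\top\!\int f+\Psi(z_{\rm end})-\Psi(z_{\rm start}). \tag{10}$$

We call the multiplier *unique* if $-\lambda$ is the only subgradient of $\beta$ at zero. In that case, the convex function $\beta$ is differentiable there. Uniqueness is automatic when $n=1$ and no $f_a$ vanishes, because $\beta$ is then affine near zero.

For two trim points, take the infimum of $\int\mathcal L$ over trajectories from the closed $\rho$-ball about $z_1$ to that about $z_2$. Add the corresponding infimum for the return trip, and call the sum $S_\rho$. The *round-trip cost* is
$$S=\lim_{\rho\downarrow0}S_\rho.$$
It is finite because the constant inputs $u_1,u_2$ give transitions of bounded cost, by (9) and (10). It is positive because every transition crosses, at bounded speed, an annulus on which $\mathcal L$ is bounded away from zero.

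**Theorem 2.** *Let Assumptions 1–4 hold for a frozen plant.*

*(i) If some $f_a=0$, then $V(\kappa)=J^*$ for every $\kappa>0$.*

*(ii) Otherwise, there is $c>0$ such that $c/\kappa\le V(\kappa)-J^*\le C/\kappa$ for large $\kappa$.*

*(iii) In case (ii), suppose there are two trim points and the multiplier is unique. Write $\theta f_1+(1-\theta)f_2=0$ and $\Delta=|f_1-f_2|$. Then*
$$\lim_{\kappa\to\infty}\kappa\big(V(\kappa)-J^*\big)=S\big(\Delta K_d(\theta)\big)^{1/d}. \tag{11}$$

*Proof.* Constants in this proof may depend on the frozen plant. For (i), remain at the trim point. The lower bound $V\ge J^*$ was proved above for every $\kappa$.

For the other lower bounds, fix $\kappa$ and take trajectories that asymptotically attain $V(\kappa,H)$ as $H\to\infty$. By (1) and (10),
$$H^{-1}\int_0^H\mathcal L\longrightarrow V(\kappa)-J^*. \tag{12}$$

*Part (ii).* Choose disjoint closed balls about the $z_a$, and put $\nu_a=f_a/|f_a|$. By compactness, on the ball about $z_a$ we have
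$$\nu_a^\top f\ge|f_a|/2-C\mathcal L.$$
Outside the concentric balls of half the radius, $\mathcal L$ is bounded away from zero.

Since $|z'|\le M$, there is therefore $c_0>0$ with the following property. On a window with $\int\mathcal L<c_0$, the state enters a smaller ball within unit time and then stays in the corresponding larger ball. If the window has length $A\kappa$, then $y^{(d-1)}$ changes by at least $A\kappa|f_a|/2-C$. For large fixed $A$, this contradicts (1). Every such window consequently has $\int\mathcal L\ge c_0$. Equation (12) and Theorem 1 prove (ii).

*Lower bound in (iii).* Write $f_1=(1-\theta)\Delta\nu$ and $f_2=-\theta\Delta\nu$ with $|\nu|=1$. Define $P$ by (3), and fix a small $\rho>0$.

Call a time $s$ *good* if the window of radius $\kappa^{5/4}$ about it lies in $[0,H]$ and has $\int\mathcal L\le\kappa^{1/2}$. By Fubini's theorem, (12), and Theorem 1, the remaining times occupy a fraction $O(\kappa^{-1/4})$ as $H\to\infty$.

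We claim that, for large $\kappa$, the state visits the $\rho$-ball about $z_2$ within time $(1+\rho)\theta P\kappa$ after any good time. Otherwise, take counterexamples with $\kappa\to\infty$ and set
$$Y_\kappa(a)=\kappa^{-d}\nu^\top y(s+\kappa a).$$
By (1), a subsequence converges locally in $C^{d-1}$ to a function $Y$ on $\mathbb R$ with $|Y|\le1$. The rescaled integral of $\mathcal L$ tends to zero, so $(z,f)$ approaches the two trim values in measure. Hence
$$-\theta\Delta\le Y^{(d)}\le(1-\theta)\Delta,$$
with equality on the right throughout an interval of length $(1+\rho)\theta P$. This contradicts Hörmander's inequality. The same argument applies to $z_1$, with $1-\theta$ in place of $\theta$.

Partition $[0,H]$ at alternate hitting times of the two balls. By the claim, a part can exceed its waiting-time bound only by the measure of its times that are not good. If there are $N_H$ complete round trips, it follows that, for large $H$,
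$$H\big(1-O(\kappa^{-1/4})\big)\le(N_H+2)(1+\rho)P\kappa.$$
Each round trip contributes at least $S_\rho$ to $\int\mathcal L$. Letting $H\to\infty$, then $\kappa\to\infty$, and finally $\rho\to0$ gives the lower bound $S/P$.

*Upper bound in (iii).* Fix $\rho$ and an integer $N$. Choose two transitions between the $\rho$-balls with total $\int\mathcal L\le S+\rho$. Put $P'=(1-\rho)P\kappa$, and repeat this sequence $N$ times: hold $u_1$ for time $\theta P'$, apply the first transition input, hold $u_2$ for time $(1-\theta)P'$, and apply the return input.

For large $\kappa$, each hold ends within $\rho$ of its trim state. Equations (9) and (10) give
$$\int\mathcal L\le N(S+C\rho)+C.$$
The force integral $B$ is bounded in terms of $N$ and $\rho$, independently of $\kappa$.

Because $\beta$ is differentiable at zero, we can choose $T_1=T_1(N,\rho)$ so that $v=-B/T_1$ belongs to $F$ and
$$T_1\big(\beta(v)+\lambda^\top v-J^*\big)\le1.$$
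Append the input of length $T_1$ supplied by Lemma 1(b) for $(v,\beta(v))$. This reduces the total force integral to at most $C$ in norm and adds at most $C$ to $\int\mathcal L$. These constants are independent of $N$ and $\rho$.

Lemma 3(b) now gives a periodic trajectory with zero mean force, period $\Pi=NP'+O_{N,\rho}(1)$, and
$$\int_0^\Pi(j-J^*)\le N(S+C\rho)+C.$$

Over one period, its force differs by $O_{N,\rho}(1)$ in $L^1$ from the square wave with values $f_1,f_2$, duty fraction $\theta$, and period $\Pi/N$. Their zero-mean periodic $d$th primitives thus differ by $O_{N,\rho}(\kappa^{d-1})$. After adding a constant to $y$, we obtain
$$|y|\le(1-\rho)^d\kappa^d+O_{N,\rho}(\kappa^{d-1})<\kappa^d.$$
Therefore
$$\limsup_{\kappa\to\infty}\kappa\big(V(\kappa)-J^*\big)\le\frac{S+C\rho+C/N}{(1-\rho)P}.$$
Let $N\to\infty$ and $\rho\to0$. ∎

We now turn to the adaptive controller.

**Lemma 4.** *For each $\sigma\in(0,1/2]$, there are follower parameters with the following property. If $p^{(d)}\in(1-\sigma)F$ and the initial jets of $y$ and $p$ agree, then their jets differ by at most $C_\sigma$ at all later times. This remains true if $y^{(d)}$, still bounded by $M$, differs from the frozen force by at most $1/k$.*

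*Proof.* Let $h=\min_{v\in F}\nu^\top v\le-\gamma$. By Lemmas 1 and 2, some trial word has average $\nu^\top f$ at most $h+C/k$. By (9), the selected word satisfies a bound of the same form on every repetition. The trials occupy a fraction $1/(k+1)$ of the block.

Put $w=y-p$ and $\gamma'=\sigma\gamma/4$. Choose $k$ so that the block average of $\nu^\top w^{(d)}$ is at most
$$h+C/k-(1-\sigma)h\le-2\gamma'.$$
Let $T$ be the block length, and set
$$\Sigma=12M^2T/\gamma',\qquad\omega=\gamma'/(2\cdot3^{d-1}\Sigma).$$

With $D=d/ds$, the filters $(D+\omega)^{-1}$ and $D(D+\omega)^{-1}$ have $L^\infty$ gains at most $1/\omega$ and $2$. While $|\xi|\le\Sigma$, we therefore have
$$|w^{(i)}|\le2^i\omega^{i+1-d}\Sigma\quad(i<d),\qquad|\xi'-w^{(d)}|\le\gamma'.$$
Thus $|\xi'|\le3M$, and across a block,
$$|\xi^+|^2\le|\xi|^2-2\gamma'T|\xi|+9M^2T^2.$$
Since $\xi$ starts at zero, induction gives $|\xi|\le9M^2T/(2\gamma')+6MT<\Sigma$ at all times. ∎

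The next lemma shows that a nearly optimal trajectory can be entered and left with almost no enlargement of its error. This holds even if that trajectory uses all the available force.

**Lemma 5.** *Fix $\eta\in(0,1)$, and let $\kappa$ be sufficiently large, with $m,H$ as in (7). From any fast state and any jet with $|y^{(i)}|\le Cm^{d-i}$, there is a frozen trajectory of integer length $H+O_\eta(\kappa)$ such that:*

- *$|y|\le(1+\eta/4)\kappa^d$ throughout;*
- *its final jet is bounded by $C_\eta$;*
- *its average cost is at most $V(\kappa)+C_\eta\kappa^{-3}$.*

*Proof.* Choose a trajectory $(y^\circ,z^\circ,u^\circ)$ on $[0,H]$ with $|y^\circ|<\kappa^d$ and average cost at most $V(\kappa)+\kappa^{-3}$.

*Step 1: Entry and exit paths.* For small $\sigma>0$, let $\bar y(s)$ be the average of $y^\circ$ over $[s,s+\sigma\kappa]$. For large $\kappa$, Lemma 1(a), Assumption 3, and (1) give
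$$\bar y^{(d)}\in(1+\sigma/2)F,\qquad|(\bar y-y^\circ)^{(i)}|\le C\sigma\kappa^{d-i}\quad(i<d).$$

Let $L=\lceil A\kappa\rceil$, where $A$ will be chosen below. On $[0,L]$, multiply $(1-2\sigma)\bar y$ by a smooth cutoff that rises from zero to one and is flat at both ends. The product has zero initial jet, and its $d$th derivative lies within $C/A$ of $(1-3\sigma/2)F$. At $L$, its $i$th derivative differs from that of $y^\circ$ by $O(\sigma\kappa^{d-i})$.

Correct this difference using (2), with width $A_1\kappa$. The correction has size $O(\sigma A_1^{d-1}\kappa^d)$ and $d$th derivative $O(\sigma/A_1)$. First choose $A_1$ large, independently of $\sigma$. Then choose $\sigma$ small in terms of $\eta$, and finally choose $A\ge A_1$ large. The resulting path satisfies
$$p^{(d)}\in(1-\sigma)F,\qquad|p|\le(1+\eta/8)\kappa^d,$$
and joins the zero jet to the jet of $y^\circ$ at $L$.

A falling cutoff similarly gives an exit path on $[L',L'+L]$, where $L'=H-2L$.

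*Step 2: The required initial jet.* Run the follower along the entry path from an arbitrary fixed fast state and zero jet. Record its input, and extend that input by $u^\circ$ on $[L,L']$.

Now apply this fixed input from any $z\in\mathcal Z$. Let $y_z$ be the solution whose *terminal* jet at $L'$ equals that of $y^\circ$. Integrating (9) backward shows that the jets of $y_z$ and $y^\circ$ differ by at most $C$ on $[L,L']$. Lemma 4 and another use of (9) then give
$$|(y_z-p)^{(i)}|\le C_\eta\kappa^{d-1-i}\quad\text{on }[0,L],\qquad i<d. \tag{13}$$
The initial jet $Y(z)$ of $y_z$ is continuous in $z$ and obeys the same bounds.

*Step 3: Exact steering.* Put $R=\lfloor\kappa/(2dM)\rfloor$. Starting from the given initial data at time $-dR$, apply the inputs $u_{v_1},\dots,u_{v_d}$ of Lemma 3(a), each for time $R$. We require the jet at time zero to equal $Y(z(0))$.

After dividing its $i$th component by $R^{d-i}$, this equation becomes
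$$\mathbf A v+w(v)=0,\qquad v=(v_1,\dots,v_d).$$
Here $\mathbf A$ is the invertible $d$-step reachability matrix of the sampled integrator chain. The function $w$ is continuous. By Lemma 3(a), (13), and $m=O(\ln\kappa)$, it satisfies $|w|\le C\delta+o(1)$ as $\kappa\to\infty$.

For small fixed $\delta$ and large $\kappa$, the map $-\mathbf A^{-1}w$ preserves the product of the balls $|v_i|\le\gamma/n$. Brouwer's theorem gives a solution. During steering,
$$|y|\le M(dR)^d+o(\kappa^d)\le\kappa^d.$$

The trajectory now equals $y_{z(0)}$ until $L'$, after which the follower takes it along the exit path. The error and terminal bounds follow from Step 2 and Lemma 4. On $[L,L']$, its cost differs from that of the chosen trajectory by at most $C$. All other segments have total length $O_\eta(\kappa)$, which proves the cost bound. ∎

**Theorem 3.** *Let Assumptions 1–3 hold and $E(0)=0$.*

*(a) Fix $T>0$, and for each $\epsilon$ choose any input, possibly with full knowledge of the plant and reference. If $\sup_{[0,T]}|e|\to0$, then*
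$$\liminf_{\epsilon\to0}\int_0^TJ\,dt\ge\int_0^TJ_t^*\,dt.$$
*Even without Assumption 3, such tracking requires $0\in F_t$ for $0\le t<T$. If $|e|\le(\kappa'\epsilon)^d$ on $[0,T]$, then for every $\kappa>\max(\kappa',\kappa_1)$,*
$$\liminf_{\epsilon\to0}\int_0^TJ\,dt\ge\int_0^TV_t(\kappa)\,dt. \tag{14}$$

*(b) For every $\eta\in(0,1)$ there is $\kappa_0$, and for every $\kappa\ge\kappa_0$ there is $\epsilon^*>0$, with the following property. For $\epsilon<\epsilon^*$ and every initial fast state, the controller of Section IV satisfies*
$$|e(t)|\le(1+\eta)(\kappa\epsilon)^d\qquad(t\ge0), \tag{15}$$
$$\int_0^TJ\,dt\le\int_0^TV_t(\kappa)\,dt+\frac T{\kappa^2}+C_\kappa\epsilon\qquad(T\ge0). \tag{16}$$
*The controller and the thresholds are common to all plants with the same $M,\gamma,n,d,\mathcal U$.*

*Proof.* (a) Applying (1) up to the first exit from $|E|\le1$ shows that, for small $\epsilon$, no exit occurs and $\sup|E|\to0$.

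On a window $[t,t+h]$, Lemmas 2(a) and 1(a) place the average of $(f,j)$ within $C(h+\sup|E|+\epsilon/h)$ of $\mathcal C_t$. The average force has norm at most $2\sup|E|/h$. Letting $\epsilon\to0$ and then $h\to0$ proves $0\in F_t$.

Under Assumption 3, $\beta_t$ has a subgradient at zero of norm at most $2M/\gamma$. The average cost on the window is therefore at least $J_t^*-Ch-o(1)$, uniformly in $t$. Integrating in $t$ and taking the same limits proves the first inequality.

For (14), fix any horizon $H$. On $[t,t+\epsilon H]$, compare the plant with the frozen plant having the same input and initial data. Their scaled errors and average costs differ by $o(1)$, uniformly in $t$. Since $\kappa'<\kappa$, the frozen trajectory is admissible for $V_t(\kappa,H)$. Integrate the resulting cost inequality in $t$, let $\epsilon\to0$, and then let $H\to\infty$ by bounded convergence.

(b) We argue by induction over rounds. Suppose a round starts with $|y^{(i)}|\le m+1$ for all $i<d$. Its fast duration is bounded in terms of $\kappa$, so $|E|\le C_\kappa\epsilon$ throughout.

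Fix *any* time $t$ in the round. By Lemma 2(a), the actual force and cost differ by at most $C_\kappa\epsilon$ from those of the plant frozen at $t$, driven by the same input. Choose $\epsilon^*$ so that this difference is below both $1/q$ and the follower's allowance $1/k$.

An experiment ends with $|y^{(i)}|\le Cm^{d-i}$. By (2) and Lemma 4, the return path is followed with bounded error, and its final jet is bounded by $C\le m$. Throughout adaptation, therefore, $|y|\le Cm^d\le\kappa^d$. The fixed words preceding the plans obey the same error bound.

By (7) and (9), the completed table predicts every output of a plan with error $O(1/q)$, for both the actual and frozen plants. Over at most $2H$ steps, the error in the predicted jet is
$$O(H^d/q)=O(1/\kappa).$$

At a planning time, take the trajectory from Lemma 5 and replace its input by a word using Lemma 2(b). This introduces errors of the same orders. A Taylor polynomial in (8a) approximates the corresponding trajectory to within $M+O(1/\kappa)$. Hence, for large $\kappa$, this word satisfies (8) and has predicted average cost at most $V_t(\kappa)+C_\eta\kappa^{-3}$.

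The selected word thus exists, and its actual average cost satisfies a bound of the same form. Constraint (8a) gives (15). Constraint (8b) leaves the actual final jet bounded by $m+1$, which closes the induction.

Experiments, return paths, and fixed words occupy a fraction $O(m/H)$ of the round. For large $\kappa$, the average cost of the whole round is consequently at most $V_t(\kappa)+\kappa^{-2}$. This holds for every $t$ in the round, so we may average over $t$. Summing over complete rounds and bounding the final incomplete round by $C_\kappa\epsilon$ proves (16). ∎

Together, the three theorems answer Problem 1.

**Corollary 1.** *Let Assumptions 1–3 hold and $E(0)=0$. Let $\mathcal J_\epsilon(\kappa)$ be the infimum of the cost over all inputs that keep $|e|\le(\kappa\epsilon)^d$ on $[0,T]$. Let $G(\kappa)$ be any limit point, as $\epsilon\to0$, of*
$$\mathcal J_\epsilon(\kappa)-\int_0^TJ_t^*\,dt.$$
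*Then $0\le G(\kappa)\le CT/\kappa$ for large $\kappa$, and the adaptive controller achieves this upper bound.*

*Suppose also that almost every frozen plant satisfies case (i) or (iii) of Theorem 2. Let $c_t$ be zero in case (i) and the constant (11) in case (iii). Then*
$$\lim_{\kappa\to\infty}\kappa\,G(\kappa)=\int_0^Tc_t\,dt.$$
*The adaptive controller meets the same tolerance and attains this constant up to the factor $(1+\eta)^{1/d}$.*

*Proof.* For the lower bounds, apply (14) with $\kappa+1$ and Theorem 1. For the upper bounds, run the controller with parameter $(1+\eta)^{-1/d}\kappa$. Theorem 1 bounds $\kappa(V_t(\kappa)-J_t^*)$ uniformly, so Theorem 2 and dominated convergence apply. Finally, let $\eta\to0$ to identify the limit. ∎

## VI. Worked Example

Consider a first-order actuator with cubic force and quadratic cost:
$$\ddot x=z^3,\qquad\epsilon\dot z=u-z,\qquad u,z\in[0,1],\qquad J=z^2.$$
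Let the reference acceleration $r(t)$ be Lipschitz and remain in a compact subset of $(0,1)$. Assumptions 1–3 hold, with $F_t=[-r,1-r]$.

The instantaneous problem has exactly one feasible trim point, $z=u=r^{1/3}$, with cost $r^{2/3}$. However, $\lambda=-1$ and $\Psi=0$ give
$$\mathcal L=z^2(1-z),\qquad J_t^*=r.$$
The minimizing trim points are $z=1$ and $z=0$, with $\theta=r$ and $\Delta=1$. At $r=1/8$, instantaneous allocation costs twice the averaged optimum.

The actuator rises at speed at most $1-z$ and falls at speed at most $z$. Since $\mathcal L$ depends only on $z$, the fastest transitions are the cheapest, and
$$S=\int_0^1\frac{z^2(1-z)}{1-z}\,dz+\int_0^1\frac{z^2(1-z)}z\,dz=\frac12.$$
For the position tolerance $e_{\max}=(\kappa\epsilon)^2$, Corollary 1 gives the least cost as
$$\int_0^Tr\,dt+\big(1+o(1)\big)\frac{\epsilon}{8\sqrt{e_{\max}}}\int_0^T\sqrt{r(1-r)}\,dt,$$
where $\epsilon\to0$ and then $\kappa\to\infty$. In this regime, halving the excess cost requires four times the position tolerance, whether or not the model is known.

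## VII. Conclusion

For Lipschitz plants with contracting fast dynamics and a reference that is strictly feasible on average, an error of $(\kappa\epsilon)^d$ suffices to come within $O(1/\kappa)$ of the globally optimal allocation cost as $\epsilon\to0$. The order is exact when the optimum must alternate among finitely many minimizing trim points, and two trim points with a unique multiplier give an explicit constant. A model-free controller attains the same trade-off.

The controller requires exact measurements and an inner loop that is already contracting. Its table grows at least exponentially with $\kappa$, so the guaranteed range of $\epsilon$ is very small. Efficient versions for linearly parameterized models, the effect of noise, and the leading constant for more than two trim points remain to be studied.
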